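\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\co}{\operatorname{co}}

\title{Riemannian Manifolds on Which Multi-Target Optimal Control Problems Can Be Scalarized}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\small
{\bf Abstract}\quad
We study the control system $\dot x=u$ on a complete connected Riemannian manifold of dimension $n\ge2$, with $r$ objectives: the control energy and the squared terminal distances to $r-1$ targets. We prove that weighted sums produce all Pareto optimal solutions, for all $r$, all initial points and all targets, if and only if the manifold is a round sphere or is simply connected without focal points. We also classify the manifolds on which differentiable monotone scalarizations with nonzero gradient suffice. Round spheres are again the only compact ones. Both classifications are decided by problems with $n+1$ objectives, and prolate ellipsoids show that $n$ objectives are not enough. For $3\le r\le n+1$, such scalarizations can suffice for all problems with $r$ objectives only if the manifold is $(r-2)$-connected, and this bound is sharp.
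\\[2mm]
{\bf Keywords}\quad multi-objective optimal control, Riemannian manifold, Pareto optimal solution, scalarization, cut locus, rigidity
\\[2mm]
{\bf MSC (2020)}\quad 49K15, 53C22, 53C24, 90C29
\end{quote}

\section{Introduction}

Throughout the paper, $(M,g)$ is a smooth, complete, connected Riemannian manifold of dimension $n\ge2$. We write $\rho$ for its distance, $\nabla$ for its Levi-Civita connection, and $\ip\cdot\cdot$ and $|\cdot|$ for the inner product and norm. Vectors and covectors are identified through $g$, and inequalities in $\R^r$ are read componentwise.

Fix $T>0$, an integer $r\ge2$, an initial point $p_0\in M$ and targets $p_1,\dots,p_{r-1}\in M$, not necessarily distinct. We consider the following problem.
\begin{description}
\item[$(P)_r$] Minimize
\[
J(u,x)=\frac12\Big(T\int_0^T|u(t)|^2dt,\ \rho^2(x(T),p_1),\dots,\rho^2(x(T),p_{r-1})\Big)
\]
subject to $\dot x(t)=u(t)\in T_{x(t)}M$ a.e.\ and $x(0)=p_0$, with $x$ absolutely continuous and $|u|\in L^2(0,T)$.
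\end{description}

\begin{definition}
An admissible pair $(\bar u,\bar x)$ is a Pareto optimal solution if $J(u,x)\le J(\bar u,\bar x)$ implies $J(u,x)=J(\bar u,\bar x)$ for every admissible $(u,x)$. A scalarization of this solution is a function $\Psi:\R^r\to\R$ that is nondecreasing in each variable, is differentiable at $J(\bar u,\bar x)$ with nonzero gradient, and for which $(\bar u,\bar x)$ minimizes $\Psi\circ J$. A linear scalarization is called a weighted sum.
\end{definition}

\begin{definition}
The manifold $M$ has property $(S_r)$ if, for all $p_0,\dots,p_{r-1}$, every Pareto optimal solution of $(P)_r$ has a scalarization. It has property $(W_r)$ if the scalarization can always be taken to be a weighted sum.
\end{definition}

The function $\Psi$ may depend on both the data and the solution. Our aim is to determine the manifolds with these properties.

The question arises from the work of Deng \cite{De}, who derived first- and second-order necessary conditions for multi-objective control problems on Riemannian manifolds. Those conditions attach weights to the objectives, and the second-order one contains the curvature tensor. This raises two questions. Does the solution actually minimize a scalar cost with these weights? And what does the geometry of $M$ do to Pareto optimality? In the general setting of \cite{De}, changing the metric while keeping the dynamics and the costs does not change the optimal solutions. To see the geometry, one has to tie the data to the metric, and $(P)_r$ is the basic problem of this kind. In $\R^n$ it is a convex linear-quadratic problem.

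For convex problems it is classical that weighted sums reach every Pareto optimal solution; see \cite{Ge}. In $\R^n$, the Pareto points of finitely many distance functions fill the convex hull of the sites \cite{Ku}. Spherical versions were studied in \cite{AKL,Dr}, and weighted means in a hemisphere in \cite{BF}. Geodesic convexity handles weighted means in small balls and under nonpositive curvature \cite{Ka}, and in the latter setting several notions of average give the same set of points \cite{GLLN}. For nonconvex problems, Li \cite{Li} showed that a sufficiently regular Pareto front becomes convex when the objectives are raised to a high power. All of these are sufficient conditions. We know of no earlier necessary condition on the manifold for $(W_r)$ or $(S_r)$.

We obtain necessary and sufficient conditions. The fact that no focal points implies $(W_r)$ on a simply connected manifold is the usual convexity argument. The main point is the converse: the round sphere is the only other manifold with $(W_r)$ for all $r$. On any other compact manifold, even nonlinear scalarizations fail for some problem with $n+1$ objectives. With fewer objectives, the homotopy groups of $M$ are an obstruction.

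The proofs rest on one observation. Two optimal solutions with the same cost vector must share a Lagrange multiplier if that vector has a scalarization. There are two difficulties in using it. First, the cut locus of a smooth metric can be very irregular. We blow up the problem at an arbitrary cut point with several minimizing geodesics and construct two branches of the Pareto front that cross. Second, when there are no cut points, the observation gives only an overdetermined condition on the Hessian of the distance. We solve this condition using the eikonal equation.

Section 2 states the results and gives an example. Section 3 contains the proofs, except for the computations on spheres and ellipsoids, which are in Section 4.

\section{Main results}

\subsection{Notations and assumptions}

We say that $M$ has \emph{no cut points} if every geodesic is minimizing for all time. Equivalently, $M$ is simply connected and has no conjugate points. In that case each $\exp_x$ is a diffeomorphism and $\rho$ is smooth off the diagonal. For a unit vector $v\in T_xM$ and $t>0$, we then denote by $A(v,t)$ the Hessian of $\rho(\cdot,\exp_xtv)$ at $x$, viewed as a bilinear form or as a symmetric operator. It satisfies $A(v,t)v=0$, and for $e\perp v$ it is the optimal value of the second variation:
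\[
A(v,t)(e,e)=\min\Big\{\int_0^t\big(|Y'|^2-\ip{R(Y,\dot\gamma)\dot\gamma}{Y}\big)ds\ \Big|\ Y(0)=e,\ Y(t)=0\Big\}.
\]
Here $Y$ is a vector field along $\gamma(s)=\exp_xsv$, and $R$ is the curvature tensor. On a manifold without cut points we consider the following condition.
\begin{description}
\item[$(H)$] If $e,v_1,\dots,v_k\in T_xM$ are unit vectors with $v_i\perp e$, and $w_i,t_i>0$ satisfy $\sum_iw_iv_i=0$, then
\[
\sum_{i=1}^kw_iA(v_i,t_i)(e,e)\ge0 .
\]
\end{description}

We say that $M$ has \emph{no focal points} if $\ip{Y'(t)}{Y(t)}>0$ for all $t>0$ and all nonzero normal Jacobi fields with $Y(0)=0$. This holds under nonpositive sectional curvature. The Hessian of the distance from $\gamma(0)$ takes the value $\ip{Y'}{Y}$ on such a field along $\gamma$. Hence $M$ is simply connected without focal points exactly when it has no cut points and every $A(v,t)$ is positive definite on $v^\perp$.

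\subsection{The classification theorems}

\begin{theorem}\label{tw}
For a complete connected Riemannian manifold $M$ of dimension $n\ge2$, the following are equivalent.
\begin{itemize}
\item[(a)] $(W_r)$ holds for every $r$.
\item[(b)] $(W_{n+1})$ holds.
\item[(c)] $M$ is isometric to a round sphere, or $M$ is simply connected and has no focal points.
\end{itemize}
\end{theorem}

\begin{theorem}\label{ts}
For a complete connected Riemannian manifold $M$ of dimension $n\ge2$, the following are equivalent.
\begin{itemize}
\item[(a)] $(S_r)$ holds for every $r$.
\item[(b)] $(S_{n+1})$ holds.
\item[(c)] $M$ is isometric to a round sphere, or $M$ has no cut points and satisfies $(H)$.
\end{itemize}
When $n=2$, every manifold without cut points satisfies $(H)$.
\end{theorem}

Thus a compact manifold presents a strict alternative. Either it is a round sphere and weighted sums always suffice, or some problem $(P)_{n+1}$ has a Pareto optimal solution with no scalarization at all. In the noncompact case the two classes differ, since there are surfaces with focal points but without conjugate points \cite{Gu}.

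\subsection{The number of objectives}

\begin{theorem}\label{tt}
Let $3\le r\le n+1$. If $M$ has property $(S_r)$, then $\pi_j(M)=0$ for $1\le j\le r-2$.
\end{theorem}

For instance, scalarization fails with three objectives for every metric on a torus or on $SO(3)$. The next result shows that the numbers in all three theorems are optimal.

\begin{theorem}\label{te}
\begin{itemize}
\item[(i)] For every $a>1$, the prolate ellipsoid $\{(y,z)\in\R^n\times\R\mid |y|^2+z^2/a^2=1\}$ has property $(W_n)$ but not $(S_{n+1})$.
\item[(ii)] For $3\le r\le n+1$, the standard product $S^{r-1}\times\R^{n-r+1}$ has property $(W_r)$, although its group $\pi_{r-1}$ is nonzero. The same is true of $S^{r-1}\times S^{n-r+1}$ when $n\ge2r-2$.
\end{itemize}
\end{theorem}

\begin{rem}
The solutions used in Section 3 to test $(S_r)$ end at positive distance from every $p_i$. Therefore Theorem \ref{tt} and the implication (b)$\Rightarrow$(c) of Theorem \ref{ts} remain true, with the same proofs, if the terminal costs are other functions of the distances with positive derivative on $(0,\infty)$. They also remain true if the energy is replaced by a free terminal time under the constraint $|u|\le1$.
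\end{rem}

The following example shows the mechanism in a case where the curvature vanishes.

\begin{example}
On the flat cylinder $(\R/18\mathbb Z)\times\R$, let $p_0=(0,0)$, $p_1=(7,9)$ and $p_2=(-7,-3)$. The segment from $p_0$ to $x=(5,0)$ is Pareto optimal for $(P)_3$ and has no scalarization.
\end{example}

{\it Solution.} Both $x$ and $y=(-4,3)$ have squared distances $(25,85,45)$ to $(p_0,p_1,p_2)$. The shortest segments from $x$ and from $y$ to these points satisfy, respectively,
\begin{equation}\label{ex}
4(-5,0)+(2,9)+3(6,-3)=0,\qquad 20(4,-3)+11(-7,6)+(-3,-6)=0.
\end{equation}
Suppose $z$ is at least as close as $x$ to each $p_i$. Lift $z$ to the disc of radius $5$ about the origin. The lifts of $p_1$ and $p_2$ nearest to it are at most $\sqrt{85}+\sqrt{45}<16$ apart, so they are $(7,9),(11,-3)$ or $(-11,9),(-7,-3)$. By \eqref{ex}, $x$ in the first case and $y$ in the second is the unique minimizer in the plane of a positive combination of the three squared distances. Hence $z\in\{x,y\}$, which proves Pareto optimality. A scalarization would be minimized at both $x$ and $y$. Its gradient would then be proportional to both $(4,1,3)$ and $(20,11,1)$, which is impossible. $\Box$

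\section{Proofs of the main results}

\subsection{Reduction and common multipliers}

Set $D_i=\frac12\rho^2(\cdot,p_i)$ and $D=(D_0,\dots,D_{r-1})$. Every admissible pair satisfies $J(u,x)\ge D(x(T))$, with equality exactly for minimizing geodesics of constant speed. The Pareto optimal solutions are therefore the minimizing geodesics ending at \emph{Pareto points}, that is, points $x$ for which $D(z)\le D(x)$ implies $D(z)=D(x)$. Such a solution minimizes $\Psi\circ J$, with $\Psi$ nondecreasing, exactly when its endpoint minimizes $\Psi\circ D$. We work with $D$ from now on.

Repeating a point shows that $(S_{r+1})\Rightarrow(S_r)$ and $(W_{r+1})\Rightarrow(W_r)$. We write $\Delta$ for the set of nonnegative weight vectors with sum one.

A function is \emph{locally semiconcave} if, in local coordinates, it is the sum of a concave function and a smooth function. Its superdifferential is denoted by $\partial^+$. Put
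\[
K(x,q)=\{v\in T_xM\mid \exp_xv=q,\ |v|=\rho(x,q)\}.
\]
We use the following known results.
\begin{description}
\item[(F1)] The function $V=\frac12\rho^2(\cdot,q)$ is locally semiconcave, $\partial^+V(x)=-\co K(x,q)$, and
\[
V(\exp_xa)=V(x)-\max_{v\in K(x,q)}\ip va+o(|a|).
\]
Every limit of gradients $\nabla V(x_j)$ with $x_j\to x$ lies in $-K(x,q)$. See \cite{MM} and \cite[Chapter 3]{CS}.
\item[(F2)] For a locally semiconcave $V$, the set $\{x\mid\dim\partial^+V(x)\ge k\}$ has Hausdorff dimension at most $n-k$. See \cite{AAC} and \cite[Section 4.1]{CS}.
\item[(F3)] Let $V$ be locally semiconcave. If the boundary of $\partial^+V(x)$ contains a vector that is not a limit of gradients $\nabla V(x_j)$ with $x_j\to x$, then $V$ is nondifferentiable along a nonconstant Lipschitz arc starting at $x$. See \cite{AC} and \cite[Section 4.2]{CS}.
\item[(F4)] If $M$ is compact and, for some $l>0$, the cut locus of every point is a single point at distance $l$, then $M$ is a round sphere. This is the wiedersehen theorem of Green, Berger, Kazdan, Weinstein and Yang \cite{Gr,Be,Ya}.
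\end{description}

\begin{lem}\label{lm}
\begin{itemize}
\item[(i)] Let $z$ minimize the maximum of finitely many locally semiconcave functions $F_i$, and let $\xi_i\in\partial^+F_i(z)$. Then $\sum w_i\xi_i=0$ for some $w\in\Delta$ supported on the active indices, namely those at which the maximum is attained.
\item[(ii)] Let $\Psi$ be a scalarization of a Pareto point $x$, and put $w=\nabla\Psi(D(x))\ge0$. If $D(y)=D(x)$, then $\sum w_i\xi_i=0$ for all $\xi_i\in\partial^+D_i(y)$.
\end{itemize}
\end{lem}

{\it Proof.} If (i) failed, some $e$ would satisfy $\ip{\xi_i}e<0$ for all active $i$, and the maximum would decrease in the direction $e$. In (ii), $y$ also minimizes $\Psi\circ D$. Since $D$ is locally Lipschitz and $w\ge0$,
\[
0\le\Psi(D(\exp_ya))-\Psi(D(y))\le\Big\langle\sum w_i\xi_i,a\Big\rangle+o(|a|).\qquad\Box
\]

Every Pareto point $x$ minimizes $\max_i(D_i-D_i(x))$, so (i) gives it a multiplier.

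\subsection{The case of manifolds with cut points}

\begin{proposition}\label{pc}
Suppose that $Q=\co K(o,q)$ has dimension $m$ with $1\le m\le n-1$, for some $o,q\in M$. Then $(S_{m+2})$ fails.
\end{proposition}

{\it Proof.} Let $h(a)=\max_{v\in Q}\ip va$, and let $E\subset T_oM$ be the $m$-dimensional subspace parallel to $Q$. We construct a model problem on $T_oM$ and transfer it to $M$.

{\it Step 1: the data.} Two distinct vectors $v_1,v_2\in K(o,q)$ have equal length, so $\ip{v_1}{v_1-v_2}>0>\ip{v_2}{v_1-v_2}$. The convex function $h$ is differentiable almost everywhere. Perturbing $v_1-v_2$ therefore gives a unit vector $\ell\notin E$ such that $\ip\cdot\ell$ attains its maximum $s^+>0$ and its minimum $s^-<0$ on $Q$ at single points $v^+$ and $v^-$.

Let $Z=(E+\R\ell)\cap\ell^\perp$, which has dimension $m$. For $a\in T_oM$ write $a=a'+a''$ with $a'\in Z^\perp$ and $a''\in Z$. Since $Z^\perp=\R\ell\oplus(E+\R\ell)^\perp$, we have $Z^\perp\cap E=\{0\}$, and hence
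\begin{equation}\label{dif}
(v^+)''\ne(v^-)''.
\end{equation}
The projection of $Q$ onto $(E+\R\ell)^\perp$ is one point. If $\beta$ is its length, then $|v'|=\sqrt{\ip v\ell^2+\beta^2}$ for $v\in Q$.

Choose $\kappa\in\R$ so that $\varphi(s)=\kappa s+\sqrt{s^2+\beta^2}$ takes the same value $c$ at $s^+$ and $s^-$. On $[s^-,s^+]$ the function $\varphi$ is convex and not affine, so $\varphi<c$ in the interior. Also $\kappa s<c$ on the whole interval. Put
\[
\mu^\pm=|(v^\pm)'|>0,\qquad a^\pm=\kappa\ell+(v^\pm)'/\mu^\pm .
\]
The points $a^\pm$ are distinct because $s^+>0>s^-$.

Let $z_1,\dots,z_{m+1}\in Z$ be the unit vertices of a regular simplex centred at $0$. Then $\max_i\ip{-z_i}z\ge|z|/m$ for $z\in Z$. Define $\lambda^\pm\in\R^{m+1}$ by
\begin{equation}\label{lam}
\sum\lambda_i^\pm=\mu^\pm,\qquad L\sum\lambda_i^\pm z_i=-(v^\pm)''.
\end{equation}
We fix $L>0$ so large that all $\lambda_i^\pm$ are positive and $\kappa\ip v\ell+m|v|/L<c$ on $Q$. With $b_i=\kappa\ell+Lz_i$, define
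\[
f_0(a)=c-h(a),\qquad f_i(t,a)=\tfrac12\big(|a-b_i-t\ell|^2-L^2-1\big)\quad(1\le i\le m+1),
\]
and let $\Phi(t,a)$ be the maximum of these $m+2$ functions.

{\it Step 2: the model at $t=0$.} Suppose $f_i(0,a)\le0$ for all $i\ge1$, and put $y=a-\kappa\ell$. Then $|y'|^2+2L|y''|/m\le1$, so $|y'|\le1$ and $|y''|\le m(1-|y'|)/L$. For $v\in Q$ and $s=\ip v\ell$ we obtain
\begin{equation}\label{key}
\ip va\le|y'|\varphi(s)+(1-|y'|)\big(\kappa s+m|v|/L\big)\le c .
\end{equation}
The equality $\ip va=c$ requires $|y'|=1$, $y''=0$, $v=v^\pm$ and $y'=(v^\pm)'/\mu^\pm$. It thus holds exactly for $(v,a)=(v^\pm,a^\pm)$. Consequently $\Phi(0,\cdot)\ge0$, its zeros are exactly $a^\pm$, and $\partial h(a^\pm)=\{v^\pm\}$.

The multiplier equation at $a^\pm$ is
\[
-w_0v^\pm+\sum_{i\ge1}w_i(a^\pm-b_i)=0 .
\]
Its components in $Z^\perp$ and $Z$ show that its only solution $w^\pm\in\Delta$ is proportional to $(1,\lambda^\pm)$. All entries of $w^\pm$ are positive, and $w^+\ne w^-$ by \eqref{dif} and \eqref{lam}.

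{\it Step 3: the minimizer changes sides.} Choose open balls $B^\pm$ about $a^\pm$, with disjoint closures, such that $\pm\ip v\ell>0$ whenever $a\in B^\pm$ and $v\in\partial h(a)$. For small $|t|$, all minimizers of $\Phi(t,\cdot)$ lie in $B^+\cup B^-$.

Let $t>0$ be small. Then $\Phi(t,a^++t\ell)\le0$. On the other hand, if $a\in B^-$ and $f_i(t,a)\le0$ for all $i\ge1$, then \eqref{key} gives, for $v\in\partial h(a)$,
\[
h(a)=\ip v{a-t\ell}+t\ip v\ell<c.
\]
Thus $\Phi(t,\cdot)>0$ on $B^-$, and all minimizers lie in $B^+$. In the same way, they all lie in $B^-$ for small $t<0$.

{\it Step 4: transfer to $M$.} Take $p_0=q$ and $p_i=\exp_o\varepsilon(b_i+t\ell)$. On $M$ define
\[
f_0^\varepsilon=c+\varepsilon^{-1}(D_0-D_0(o)),\qquad f_i^\varepsilon=\varepsilon^{-2}D_i-\tfrac12(L^2+1),\qquad\Phi^\varepsilon=\max_{i\ge0}f_i^\varepsilon .
\]
Use the coordinate $a\mapsto\exp_o(\varepsilon a)$. By (F1), $f_0^\varepsilon\to f_0$ locally uniformly as $\varepsilon\to0$, with bounded Lipschitz constants and semiconcavity constants $O(\varepsilon)$. For $i\ge1$, Taylor's formula gives $f_i^\varepsilon\to f_i$ in $C^1$ on bounded sets of $(t,a)$.

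The function $\Phi^\varepsilon$ attains its minimum on $M$. At a minimizer, $f_1^\varepsilon\le\Phi^\varepsilon(o)=O(1)$, so the minimizers stay bounded in the coordinate $a$. Their limit points minimize the model.

Fix a small $\tau>0$ and then a small $\varepsilon$. By Step 3, the minimizers of $\Phi^\varepsilon$ lie in $B^+\cup B^-$ for $|t|\le\tau$, and in $B^\pm$ for $t=\pm\tau$. The parameters admitting a minimizer in $B^+$ and those admitting one in $B^-$ form two nonempty closed sets covering $[-\tau,\tau]$. These sets must meet. Letting $\tau\to0$, we obtain $(\varepsilon_j,t_j)\to(0,0)$ and, for each $j$, two minimizers $a_j^\pm$ with $a_j^\pm\to a^\pm$.

Consider any sequence of minimizers for these parameters that converges to $a^\pm$, and choose supergradients of $f_0^{\varepsilon_j}$ at these points. By semiconcavity they converge to $-v^\pm$. Hence any corresponding multipliers in $\Delta$ converge to $w^\pm$.

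Such multipliers exist by Lemma \ref{lm}(i), supported on active indices. Since $w^\pm$ has positive entries, for large $j$ all $m+2$ functions are active at every minimizer. So $D$ is constant on the set of minimizers. A point at which $D$ is no larger is again a minimizer, and therefore the minimizers are Pareto points.

If $(S_{m+2})$ held, Lemma \ref{lm}(ii) would give, after rescaling the weights, one multiplier in $\Delta$ valid at both $a_j^+$ and $a_j^-$. In the limit, $w^+=w^-$, a contradiction. $\Box$

\medskip
{\it Proof of Theorem \ref{tt}.} Fix $q$, and let $\Sigma_q$ be the set of points $x$ for which $K(x,q)$ has more than one element. By Proposition \ref{pc}, $\dim\co K(x,q)\ge r-1$ on $\Sigma_q$. By (F1) and (F2),
\begin{equation}\label{hd}
\dim_H\Sigma_q\le n-r+1 .
\end{equation}
The rest is general position. Let $f:S^j\to M$ be smooth, with $1\le j\le r-2$. Choose vector fields $X_1,\dots,X_N$ spanning the tangent spaces along $f(S^j)$. The map $F(\theta,s)=\exp_{f(\theta)}\sum s_kX_k$ is a submersion for small $s\in\R^N$. By \eqref{hd},
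\[
\dim_HF^{-1}(\Sigma_q)\le j+N-r+1<N.
\]
Thus some $F(\cdot,s)$ avoids $\Sigma_q$. Off $\Sigma_q$, the minimizing geodesic to $q$ is unique and depends continuously on its starting point. Moving along these geodesics contracts $F(\cdot,s)$ in $M$, so $f$ is null-homotopic. $\Box$

\begin{proposition}\label{pr}
If $(S_{n+1})$ holds, then $M$ is a round sphere or has no cut points.
\end{proposition}

{\it Proof.} Suppose first that $K(o,q)$ has more than one element for some $o,q$. By Proposition \ref{pc}, $\co K(o,q)$ has dimension $n$. By \eqref{hd}, $\Sigma_q$ contains no nonconstant arc. Hence (F1) and (F3) show that the boundary of $\co K(o,q)$ lies in $K(o,q)$. A convex body whose boundary lies in a sphere is the ball bounded by that sphere. So $K(o,q)$ is the whole sphere of radius $\rho(o,q)$. The cut locus of $o$ is then $\{q\}$, and $M$ is compact.

For any $x$, let $x^*$ be a point farthest from $x$. By (F1), there are at least two minimizing geodesics between them. By what we just proved, the cut locus of $x$ is $\{x^*\}$, and $\rho(x,z)+\rho(z,x^*)=\rho(x,x^*)$ for all $z$. Consequently
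\[
2\rho(x,x^*)=\rho(x,y)+\rho(y,x^*)+\rho(x,y^*)+\rho(y^*,x^*)=2\rho(y,y^*)
\]
for all $x,y$, and (F4) applies.

Suppose now that every $K(q,x)$ is a single vector. Then $x\mapsto K(q,x)$ is a continuous, injective, proper map $M\to T_qM$. Its image is closed, and is open by invariance of domain. The map is therefore onto, which says that all geodesics from $q$ are minimizing. $\Box$

\subsection{The case of manifolds without cut points}

In this subsection $M$ has no cut points. We identify $(v,t)$, where $v\in T_xM$ is a unit vector, with the pair $(x,p)$, where $p=\exp_xtv$. Put
\[
\Pi_v=g-v\otimes v,\qquad\nu(x,p)=\nabla_p\rho(x,p)=-\frac{\exp_p^{-1}x}{\rho(x,p)}\in T_pM,
\]
and
\[
B(v,t)(e_1,e_2)=\ip{d_x\nu(e_1)}{d_x\nu(e_2)}.
\]
The map $d_x\nu$ has kernel $\R v$ and image $\nu^\perp$. Thus $B$ is positive definite on $v^\perp$.

Differentiating $|\nu|^2=1$ twice in $x$ gives $\ip{\nabla_x^2\nu}\nu=-B$. Since $dp/dt=\nu$, this reads
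\begin{equation}\label{mon}
\partial_tA(v,t)=-B(v,t).
\end{equation}
The point $x$ minimizes $\rho(\cdot,\exp_xtv)+\rho(\cdot,\exp_x(-sv))$, so
\begin{equation}\label{opp}
A(v,t)+A(-v,s)\ge0\qquad(s,t>0).
\end{equation}

Call $(e,v_1,\dots,v_n,t_1,\dots,t_n)$ a \emph{negative configuration} at $o$ if the following hold:
\begin{itemize}
\item $e,v_1,\dots,v_n\in T_oM$ are unit vectors, and the $v_i$ span $e^\perp$;
\item $\sum w_iv_i=0$ for some $w\in\Delta$ with positive entries;
\item $G=\sum w_iA(v_i,t_i)$ satisfies $G(e,e)<0$.
\end{itemize}
The linear relation among the $v_i$ is unique up to a factor.

\begin{lem}\label{ln}
If $(H)$ fails, there is a negative configuration, and $n\ge3$.
\end{lem}

{\it Proof.} The sum in $(H)$ is linear in $w$, so it is negative at a vertex of the polytope $\{w\in\Delta\mid\sum w_iv_i=0\}$. After zero weights are discarded, $v_1,\dots,v_k$ are affinely independent, and $v_2,\dots,v_k$ form a basis of their span. Complete these by unit vectors $v_{k+1},\dots,v_n$ to a basis of $e^\perp$. Give each new vector the radius $1$ and a weight $\eta>0$. Then change $w_1$ and $v_1$ so that $w_1v_1$ is replaced by $w_1v_1-\eta\sum_{j>k}v_j$. For small $\eta$, normalizing the weights gives a negative configuration. For $n=2$ we would have $v_2=-v_1$ and $w_1=w_2$, contradicting \eqref{opp}. $\Box$

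\begin{lem}\label{le}
If $(S_{n+1})$ holds, then $e$ is an eigenvector of $G$ in every negative configuration.
\end{lem}

{\it Proof.} Put $p_i=\exp_ot_iv_i$, $F_i=\rho(\cdot,p_i)-t_i$ and $F=\sum w_iF_i$. At $o$, the function $F$ has gradient zero and Hessian $G$. The map $s=(F_i-F)_{i=1}^n$ takes values in the hyperplane $\{\sum w_is_i=0\}$, on which $\max_is_i\ge c_0|s|$ for some $c_0>0$. Its differential at $o$ has kernel $\R e$. Together with $\tau=\ip{\exp_o^{-1}(\cdot)}e$, it gives coordinates $(s,\tau)$ near $o$, with $\partial_\tau=e$ at $o$.

The function $\chi(\tau)=F(0,\tau)$ satisfies $\chi(0)=\chi'(0)=0$ and $\chi''(0)=G(e,e)<0$. For small $\delta>0$, let $\tau^-<0<\tau^+$ be the small solutions of $\chi=-\delta^2$. They are of order $\delta$. Put $x^\pm=(0,\tau^\pm)$, let $p_0$ be their midpoint, and let $\sigma=\frac12\rho(x^+,x^-)$. Then $D(x^+)=D(x^-)$, and as $\delta\to0$,
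\begin{equation}\label{d0}
dD_0(x^\pm)=\pm\sigma\big(\ip e\cdot+o(1)\big).
\end{equation}

We first show that $x^\pm$ are Pareto points. Let $D(z)\le D(x^+)$. The inequality for $D_0$ places $z=(s,\tau)$ within $O(\delta)$ of $o$, where $|dF|=O(\delta)$. The remaining inequalities say that $s_i+F(s,\tau)\le-\delta^2$. For small $\delta$ they give
\[
\tfrac12c_0|s|\le-\delta^2-\chi(\tau).
\]
Hence $\tau\notin(\tau^-,\tau^+)$. Suppose $\tau\ge\tau^+$; the other case is symmetric. Then $|s|\le O(\delta)(\tau-\tau^+)$. Near $o$, the function $D_0$ is convex in these coordinates, because its coordinate Hessian is positive definite when both the variable and $p_0$ equal $o$. By \eqref{d0},
\[
0\ge D_0(z)-D_0(x^+)\ge\sigma(\tau-\tau^+)(1+o(1)).
\]
Thus $z=x^+$.

At both points, $dD_i=(t_i-\delta^2)dF_i$ for $i\ge1$. Lemma \ref{lm}(ii) therefore gives $\lambda^\delta\in\Delta$ with
\[
\lambda_0^\delta\,dD_0(x^\pm)+\sum_{i=1}^n\lambda_i^\delta\,dF_i(x^\pm)=0 .
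\]
Let $\lambda^\delta\to\lambda$ along a sequence $\delta\to0$. In the limit $\sum\lambda_iv_i=0$, so $\lambda_i=(1-\lambda_0)w_i$. Now subtract the two equations in normal coordinates at $o$ and divide by $2\sigma$. Since $(x^+-x^-)/(2\sigma)\to e$, we obtain
\[
\lambda_0e+(1-\lambda_0)Ge=0.
\]
This forces $\lambda_0\ne1$ and proves the lemma. $\Box$

\begin{proposition}\label{ph}
If $M$ has no cut points and $(S_{n+1})$ holds, then $(H)$ holds.
\end{proposition}

{\it Proof.} Otherwise, by Lemma \ref{ln}, $n\ge3$ and there is a negative configuration at some point $o$. Steps 1--3 apply to any negative configuration and any index $i$.

{\it Step 1: $B$ is a multiple of $\Pi$ near $(v_i,t_i)$.} The configuration stays negative when $t_i$ changes slightly. Differentiating the conclusion of Lemma \ref{le} in $t_i$ and using \eqref{mon}, we find that $e$ is an eigenvector of $B(v_i,t_i)$.

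The configuration also stays negative when its vectors are moved by a linear isometry $T_oM\to T_xM$ close to the identity. Such isometries carry $(v_i,e)$ to every nearby orthonormal pair. Hence there is a neighbourhood $\mathcal O$ of $(v_i,t_i)$, in which the base point also varies, where $B(v,t)|_{v^\perp}$ has an open set of eigenvectors. Therefore $B=\beta\Pi_v$ on $\mathcal O$, with a smooth function $\beta>0$.

{\it Step 2: so is $A$.} Fix $p$ and let $X=\nabla_x\rho$. The map $\nu(\cdot,p)$ is constant along the flow of $X$, so the Lie derivative $\mathcal L_XB$ vanishes. Also $\Pi=g-d_x\rho\otimes d_x\rho$ satisfies $\mathcal L_X\Pi=2A$. Thus $(X\beta)\Pi+2\beta A=0$, and
\begin{equation}\label{umb}
\nabla_x^2\rho=A=\alpha\Pi\quad\text{on }\mathcal O
\end{equation}
for a smooth function $\alpha$.

{\it Step 3: $\alpha$ is locally independent of the direction $v$.} All first derivatives of $\Pi$, in $x$ or in $p$, vanish on $v^\perp\times v^\perp$. Differentiating \eqref{umb} in $p$ therefore gives
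\[
\nabla_x^2\nu(e_1,e_2)=\ip{e_1}{e_2}\nabla_p\alpha\qquad(e_1,e_2\perp v).
\]
Given a unit vector $e_2\perp v$, choose a unit vector $e_1$ orthogonal to both $v$ and $e_2$. This is possible since $n\ge3$. Differentiating $B=\beta\Pi$ in $x$ gives
\begin{align*}
0=(\nabla_{e_1}B)(e_1,e_2)&=\ip{\nabla_x^2\nu(e_1,e_1)}{d_x\nu(e_2)}+\ip{d_x\nu(e_1)}{\nabla_x^2\nu(e_1,e_2)}\\
&=\ip{\nabla_p\alpha}{d_x\nu(e_2)}.
\end{align*}
So $\nabla_p\alpha$ is parallel to $\nu$. This means that $\alpha$ is locally constant as $p$ moves on a geodesic sphere about $x$.

{\it Step 4: rotation.} Write $A(v_i,t_i)=\alpha_i\Pi_{v_i}$, so that $\sum w_i\alpha_i<0$. Consider
\[
\mathcal G=\{P\in SO(T_oM)\mid A(Pv_i,t_i)=\alpha_i\Pi_{Pv_i}\text{ for all }i\}.
\]
This set is closed and contains the identity. For $P\in\mathcal G$, the rotated configuration is again negative. Steps 1--3 apply to it and show that $P$ is an interior point of $\mathcal G$. By connectedness, $\mathcal G=SO(T_oM)$. Choose $i$ with $\alpha_i<0$. Then $A(v,t_i)=\alpha_i\Pi_v$ for every unit vector $v\in T_oM$, which contradicts \eqref{opp}. $\Box$

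\medskip
Under $(H)$, the first-order necessary condition is sufficient for Pareto optimality.

\begin{lem}\label{ls}
Assume $(H)$, and let $\sum w_i\nabla D_i(x)=0$ with $w\in\Delta$.
\begin{itemize}
\item[(i)] If $e\ne0$ is orthogonal to $\nabla D_i(x)$ whenever $w_i>0$, then $\sum w_i\nabla^2D_i(x)(e,e)>0$.
\item[(ii)] If $D(z)\le D(x)$, then $z=x$.
\end{itemize}
\end{lem}

{\it Proof.} (i) If $p_i=x$, then $\nabla D_i(x)=0$ and $\nabla^2D_i(x)=g$. If $p_i=\exp_xt_iv_i$ with $t_i>0$, then
\begin{equation}\label{hes}
\nabla D_i(x)=-t_iv_i,\qquad\nabla^2D_i(x)=v_i\otimes v_i+t_iA(v_i,t_i).
\end{equation}
If there are indices of the second kind with $w_i>0$, then by \eqref{mon} and $(H)$ they contribute
\[
\sum w_it_iA(v_i,t_i)(e,e)>\sum w_it_iA(v_i,t_i+1)(e,e)\ge0.
\]
This proves (i).

(ii) Let $\Phi=\max_i(D_i-D_i(x))$, which has compact sublevel sets. Call $z$ \emph{critical} if $\sum\lambda_i\nabla D_i(z)=0$ for some $\lambda\in\Delta$ supported on the indices active at $z$. The point $x$ and all minimizers of $\Phi$ are critical. It suffices to show that there is only one critical point.

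Every critical point $z$ is a strict local minimizer. Indeed, suppose $\Phi(\exp_z\sigma_je_j)\le\Phi(z)$, where $\sigma_j\downarrow0$ and the unit vectors $e_j$ tend to $e$. Then $\ip{\nabla D_i(z)}e\le0$ for active $i$, with equality when $\lambda_i>0$. Taylor's formula gives $\sum\lambda_i\nabla^2D_i(z)(e,e)\le0$, contradicting (i) at $z$.

We finish with the usual mountain pass argument. Suppose $z_1\ne z_2$ are critical. Let $c$ be the infimum of the levels $s$ for which they lie in one component of $\{\Phi\le s\}$. Intersecting these components gives a compact connected set $C\subset\{\Phi\le c\}$ containing both points. As $C$ has no isolated points, every strict local minimizer in $C$ has $\Phi<c$. Thus $C\cap\{\Phi=c\}$ contains no critical point.

A partition of unity now gives a compactly supported vector field, vanishing at $z_1$ and $z_2$, along which all active functions have negative derivative at each point of $C\cap\{\Phi=c\}$. Its flow for a short time moves $C$ into $\{\Phi<c\}$ and fixes $z_1,z_2$. This contradicts the definition of $c$. $\Box$

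\subsection{Proofs of Theorem \ref{ts} and Theorem \ref{tw}}

{\it Proof of Theorem \ref{ts}.} The implication (a)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(c) follows from Propositions \ref{pr} and \ref{ph}. The assertion for $n=2$ is in Lemma \ref{ln}. For the sphere, (a) follows from Proposition \ref{psp} below.

Assume now that $M$ has no cut points and satisfies $(H)$. Let $x$ be a Pareto point with multiplier $w\in\Delta$, and put
\[
\Psi_k(y)=\sum w_i(y_i-D_i(x))+k\sum\max\{y_i-D_i(x),0\}^2 .
\]
This function is nondecreasing and $C^1$, and its gradient at $D(x)$ is $w$. We claim that $\Psi_k\circ D\ge0$ for some $k\in\mathbb N$.

Otherwise there are points $z_k$ with $\Psi_k(D(z_k))<0$. They form a bounded sequence, and every limit point $z$ satisfies $D(z)\le D(x)$. By Lemma \ref{ls}(ii), $z_k\to x$. Write $z_k=\exp_x\sigma_ke_k$ with $\sigma_k>0$, where the unit vectors $e_k$ tend to $e$ along a subsequence. The first sum in $\Psi_k(D(z_k))$ equals
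\[
\tfrac12\sigma_k^2\Big(\sum w_i\nabla^2D_i(x)(e,e)+o(1)\Big).
\]
Dividing by $\sigma_k^2$, we find that $\sum w_i\nabla^2D_i(x)(e,e)\le0$ and that $\ip{\nabla D_i(x)}e\le0$ for every $i$. The latter inequalities are equalities when $w_i>0$. This contradicts Lemma \ref{ls}(i). $\Box$

\medskip
{\it Proof of Theorem \ref{tw}.} Assume (c). For the sphere, (a) is Proposition \ref{psp}. If $M$ is simply connected without focal points, each $D_i$ is geodesically convex by \eqref{hes}. A Pareto point is critical for some weighted sum and hence minimizes it. This proves (a), which implies (b).

Assume (b), and suppose that $M$ is not a round sphere. By Theorem \ref{ts}, $M$ has no cut points and satisfies $(H)$. Take orthonormal vectors $v,e\in T_xM$ and $t>0$. For $0<\theta<\pi/2$ and $s\ge\max\{t,1\}$, put
\[
v_0=v,\qquad v_1=e\cos\theta-v\sin\theta,\qquad v_2=-e\cos\theta-v\sin\theta,\qquad p_i=\exp_xsv_i .
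\]
Up to a factor, the only relation among these vectors is $2\sin\theta\,v_0+v_1+v_2=0$. By Lemma \ref{ls}(ii), $x$ is a Pareto point. Since $(W_3)$ holds, $x$ minimizes $2\sin\theta\,D_0+D_1+D_2$. Evaluate the Hessian of this function on $e$ and divide by $s$. By \eqref{hes} and \eqref{mon},
\[
0\le2\sin\theta\,A(v,t)(e,e)+A(v_1,1)(e,e)+A(v_2,1)(e,e)+\frac2s .
\]
For $i=1,2$, the component of $e$ orthogonal to $v_i$ has length $\sin\theta$, so the two middle terms are $O(\theta^2)$. Let $s\to\infty$, divide by $\theta$, and let $\theta\to0$. We obtain $A(v,t)(e,e)\ge0$. This holds for every $t$, so the inequality is strict by \eqref{mon}. Thus $M$ has no focal points. $\Box$

\section{Appendix}

Here we treat spheres and ellipsoids, on which the squared distance is not geodesically convex.

\begin{proposition}\label{psp}
A round sphere has property $(W_r)$ for every $r$.
\end{proposition}

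{\it Proof.} We may take the unit sphere in $\R^{n+1}$. Then $D_i(y)=\psi(\ip y{p_i})$, where $\psi=\frac12\arccos^2$. Since $\psi'(\cos d)=-d/\sin d$, the function $\psi$ is convex on $[-1,1]$ and has a finite negative derivative on $(-1,1]$.

Let $x$ be a Pareto point. No unit vector $b$ satisfies $\ip bx<0$ and $\ip b{p_i}>0$ for all $i$, because $x-2\ip bxb$ would then be closer than $x$ to every $p_i$. By separation,
\[
\sum\lambda_ip_i=\mu x
\]
for some $\lambda_i,\mu\ge0$, not all zero. Moving the terms with $p_i=-x$ to the right side, we may assume that their coefficients vanish. Some $\lambda_i$ is still positive, since $x\neq0$. Put $w_i=\lambda_i/|\psi'(\ip x{p_i})|$ when $\lambda_i>0$, and $w_i=0$ otherwise. By convexity of $\psi$, every point $y$ of the sphere satisfies
\[
\sum w_i(D_i(y)-D_i(x))\ge-\sum\lambda_i\ip{y-x}{p_i}=\mu(1-\ip xy)\ge0.\qquad\Box
\]

The lifting in the next proof is a hidden convexity argument, in the spirit of the convexity of the Dirichlet integral as a function of the density \cite{BBL}.

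\begin{proposition}\label{pel}
Let $m\ge2$, $k\ge0$ and $a_1,\dots,a_k\ge1$, and let
\[
M=\Big\{(y,z)\in\R^m\times\R^k\ \Big|\ |y|^2+\sum z_j^2/a_j^2=1\Big\}.
\]
If $r\le m$, then $D(M)+[0,\infty)^r$ is convex for all $p_0,\dots,p_{r-1}\in M$.
\end{proposition}

{\it Proof.} Rescaling $z$, we regard $M$ as the Euclidean unit sphere, with lengths measured by $\|(y,z)\|^2=|y|^2+\sum a_j^2z_j^2$. This norm dominates the Euclidean norm. Let $\hat M\supset M$ be defined in the same way with one more $y$-coordinate, and let $\hat\rho$ be its distance.

Fix $x^0,x^1\in M$ and $\theta\in(0,1)$. For a given $i$, let $\gamma^0,\gamma^1:[0,1]\to M$ be minimizing geodesics from $p_i$ to $x^0$ and $x^1$. Define
\[
\hat\gamma=\Big((1-\theta)\gamma^0+\theta\gamma^1,\ \sqrt{\theta(1-\theta)}\,|\gamma^0-\gamma^1|\Big),
\]
where the last entry is the new coordinate. This Lipschitz curve lies in $\hat M$ and starts at $p_i$. Almost everywhere,
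\[
\|\dot{\hat\gamma}\|^2\le\|(1-\theta)\dot\gamma^0+\theta\dot\gamma^1\|^2+\theta(1-\theta)\|\dot\gamma^0-\dot\gamma^1\|^2=(1-\theta)\|\dot\gamma^0\|^2+\theta\|\dot\gamma^1\|^2 .
\]
Its endpoint $\hat x=(\hat y,\bar z)$, with $\hat y=(\bar y,\sigma)\in\R^m\times\R$, does not depend on $i$. We have
\begin{equation}\label{lift}
\tfrac12\hat\rho^2(\hat x,p_i)\le(1-\theta)D_i(x^0)+\theta D_i(x^1).
\end{equation}

We now replace $\hat x$ by a point of $M$. Write the $y$-part of $p_i$ as a nonnegative multiple of a unit vector $\eta_i\in\R^m$. Since $r\le m$, there is a unit vector $b\in\R^m$ with $\ip b{\eta_i}\ge0$ for all $i$: take it orthogonal to $r-1$ of them and choose its sign. Choose $s\ge0$ so that $y=\bar y+sb$ has length $|\hat y|$, and put $x=(y,\bar z)\in M$.

Fix $i$. Since $\ip y{\eta_i}\ge\ip{\hat y}{\eta_i}$, we have $\angle(y,\eta_i)=\kappa\,\angle(\hat y,\eta_i)$ for some $\kappa\in[0,1]$; if $y=0$, take $\kappa=1$. Choose a unit vector $\zeta\perp\eta_i$ in $\R^m$ with $y\in\R\eta_i+[0,\infty)\zeta$. Consider the map $\R^{m+1}\to\R^m$ sending a vector of length $l$ at angle $\alpha$ from $\eta_i$ to
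\[
l(\eta_i\cos\kappa\alpha+\zeta\sin\kappa\alpha).
\]
It preserves norms and does not increase angles, so it is $1$-Lipschitz. Its product with the identity in $z$ maps $\hat M$ into $M$ without increasing lengths, fixes $p_i$, and sends $\hat x$ to $x$. Hence $\rho(x,p_i)\le\hat\rho(\hat x,p_i)$. By \eqref{lift}, $D(x)\le(1-\theta)D(x^0)+\theta D(x^1)$. $\Box$

\medskip
{\it Proof of Theorem \ref{te}.} The value of $D$ at a Pareto point lies on the boundary of $D(M)+[0,\infty)^r$. If this set is convex, a supporting hyperplane there provides a weighted sum. Thus (i) follows from Proposition \ref{pel} with $m=n$, $k=1$, together with Theorem \ref{ts}.

For a Riemannian product, the set $D(M)+[0,\infty)^r$ is the sum of the corresponding sets of the factors. It is convex for Euclidean spaces. By Proposition \ref{pel} with $k=0$, it is also convex for round spheres of dimension at least $r-1$. This proves (ii). $\Box$

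\begin{thebibliography}{99}
\bibitem{AC} P. Albano and P. Cannarsa, Structural properties of singularities of semiconcave functions, Ann. Scuola Norm. Sup. Pisa Cl. Sci. 28 (1999), 719--740.
\bibitem{AAC} G. Alberti, L. Ambrosio and P. Cannarsa, On the singularities of convex functions, Manuscripta Math. 76 (1992), 421--435.
\bibitem{AKL} A. A. Aly, D. C. Kay and D. W. Litwhiler, Location dominance on spherical surfaces, Oper. Res. 27 (1979), 972--981.
\bibitem{BBL} R. Benguria, H. Brezis and E. H. Lieb, The Thomas--Fermi--von Weizs\"acker theory of atoms and molecules, Comm. Math. Phys. 79 (1981), 167--180.
\bibitem{Be} A. L. Besse, Manifolds all of whose Geodesics are Closed, Springer, 1978, Appendix D (M. Berger) and Appendix E (J. L. Kazdan).
\bibitem{BF} S. R. Buss and J. P. Fillmore, Spherical averages and applications to spherical splines and interpolation, ACM Trans. Graph. 20 (2001), 95--126.
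\bibitem{CS} P. Cannarsa and C. Sinestrari, Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control, Birkh\"auser, 2004.
\bibitem{De} L. Deng, Second-order necessary optimality conditions for multi-objective optimal control problems on Riemannian manifolds, arXiv preprint, February 2025.
\bibitem{Dr} Z. Drezner, On location dominance on spherical surfaces, Oper. Res. 29 (1981), 1218--1219.
\bibitem{Ge} A. M. Geoffrion, Proper efficiency and the theory of vector maximization, J. Math. Anal. Appl. 22 (1968), 618--630.
\bibitem{GLLN} A. Goodwin, A. S. Lewis, G. L\'opez-Acedo and A. Nicolae, Recognizing weighted means in geodesic spaces, arXiv:2406.03913.
\bibitem{Gr} L. W. Green, Auf Wiedersehensfl\"achen, Ann. of Math. 78 (1963), 289--299.
\bibitem{Gu} R. Gulliver, On the variety of manifolds without conjugate points, Trans. Amer. Math. Soc. 210 (1975), 185--201.
\bibitem{Ka} H. Karcher, Riemannian center of mass and mollifier smoothing, Comm. Pure Appl. Math. 30 (1977), 509--541.
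\bibitem{Ku} H. W. Kuhn, On a pair of dual nonlinear programs, in Nonlinear Programming (J. Abadie, ed.), North-Holland, 1967, 37--54.
\bibitem{Li} D. Li, Convexification of a noninferior frontier, J. Optim. Theory Appl. 88 (1996), 177--196.
\bibitem{MM} C. Mantegazza and A. C. Mennucci, Hamilton--Jacobi equations and distance functions on Riemannian manifolds, Appl. Math. Optim. 47 (2003), 1--25.
\bibitem{Ya} C. T. Yang, Odd-dimensional wiedersehen manifolds are spheres, J. Differential Geom. 15 (1980), 91--96.
\end{thebibliography}

\end{document}
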